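\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Controllability by a localized sensitivity]{Exact controllability of the Keller--Segel system to nondegenerate trajectories by a localized chemotactic sensitivity}
\author{Claude}
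\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the fully parabolic Keller--Segel system, with or without logistic growth, in a smooth bounded domain of dimension $d\ge2$. The only control is the scalar sensitivity $f$ in the flux $fu\nabla v$, and it may be changed only in a prescribed subdomain $\omega$. Under an explicit nondegeneracy condition, we prove that a uniformly small change of $f$ steers both unknowns exactly onto a nearby positive trajectory. Without growth, the masses of the data must match those of the target, and for a reference sensitivity that is smooth in $\omega$ this local controllability holds if and only if the trajectory is not spatially homogeneous. With logistic growth and a constant reference sensitivity, we characterize the trajectories that are locally controllable on every time interval. They include all nonconstant positive steady states. When $f$ vanishes outside $\omega$ and may be large and of either sign inside, we show that, from nonhomogeneous data, it approximately reproduces the effect of any vector flux in $\omega$ that keeps the density positive. In that setting we deduce global exact controllability, in large time, to nondegenerate steady states with smooth sensitivity. The proofs use rapidly oscillating sensitivities, whose interaction with the signal produced by the cells creates a mean flux transverse to $\nabla v$.
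\end{abstract}
\maketitle

\section{Introduction, problem formulation and main results}

We begin with the control problem and the four theorems of the paper. We then explain the mechanism behind them and compare them with earlier work.

\subsection{Mathematical formulation of the problem}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain of class $C^\infty$, and let $\omega\subset\Omega$ be any nonempty connected open set. We study
\begin{equation}\label{ks}
\begin{cases}
\partial_tu-D_u\Delta u+\nabla\cdot(fu\nabla v)=ru-\mu u^2&\text{in }\Omega\times(0,T),\\
\partial_tv-D_v\Delta v+\alpha v=\beta u&\text{in }\Omega\times(0,T),\\
\partial_\nu u=\partial_\nu v=0&\text{on }\partial\Omega\times(0,T),
\end{cases}
\end{equation}
with the following conventions.
\begin{itemize}
\item Cells of density $u$ produce a signal $v$, and $D_u,D_v,\alpha,\beta$ are positive constants.
\item Either $r=\mu=0$ (the \emph{conservative case}) or $r,\mu>0$ (the \emph{logistic case}).
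\item The scalar function $f(x,t)$ is the control. Its values outside $\omega$ are prescribed.
\end{itemize}

Simpor\'e, Warma and Yapu \cite{SWY} proposed the sensitivity $f$ as a control. In the plane they minimized a cost that measures the distance to a desired density. Their simulations reduce the terminal error without removing it, and they point out that the chemical field, the bounds on $f$ and the mass balance limit what can be attained. They also suggest that a matrix-valued sensitivity would steer the cells more precisely. We take up the questions that lie behind these observations. Which targets can be reached exactly? Is it enough to act in a small region? Does a matrix reach more than a scalar?

The control is degenerate in three ways. It moves cells only along $\nabla v$, a direction that is itself an unknown. It does not enter the second equation. Finally, it neither adds nor removes cells. In the conservative case,
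\begin{equation}\label{mass}
\frac d{dt}\int_\Omega u=0,\qquad \frac d{dt}\int_\Omega v=-\alpha\int_\Omega v+\beta\int_\Omega u,
\end{equation}
whatever $f$ is.

\subsection{Statement of the main results}
Fix $q\in(d+2,\infty)$ and set
\[
X:=C(\overline\Omega)\times W^{1,q}(\Omega),\qquad X_+:=\{(u,v)\in X:\ u>0\text{ in }\overline\Omega\}.
\]

\begin{definition}
A \emph{trajectory} is a weak solution $P=(u,v)\in C([0,T];X_+)$ of \eqref{ks} with $f\in L^\infty(\Omega\times(0,T))$. A state is \emph{homogeneous} if both components are constant in $x$. In the conservative case, two states are \emph{compatible} if they have the same values of $\int_\Omega u$ and of $\int_\Omega v$. In the logistic case any two states are compatible.

A trajectory $\bar P=(\bar u,\bar v)$ with sensitivity $\bar f$ is \emph{locally controllable on $[t_1,t_2]$} if the following holds for each $\eta>0$. Every state that is compatible with $\bar P(t_1)$ and close enough to it in $X$ is steered to $\bar P(t_2)$, during $[t_1,t_2]$, by a sensitivity $\bar f+g$ with $g\in C_c(\omega\times(t_1,t_2))$ and $|g|\le\eta$.
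\end{definition}

The signal of a trajectory stays nonnegative if it is so initially. For a function $\ell$ of time alone, put
\begin{equation}\label{M}
\cM\ell:=(\partial_t+D_v\Delta-\alpha)(\ell'+a\ell),\qquad a:=r-2\mu\bar u.
\end{equation}

\begin{definition}
Let $B$ be an open ball and $I$ an open interval, with $\overline B\times\overline I\subset\omega\times(0,T)$. The cylinder $Q=B\times I$ is \emph{regular} for a triple $(u,v,f)$ if these functions are smooth near $\overline Q$ and $\mathbf e\cdot\nabla v>0$ on $\overline Q$ for some $\mathbf e\in\R^d$.

In the conservative case, a trajectory $\bar P$ is \emph{nondegenerate} if it has a regular cylinder. In the logistic case, it is \emph{nondegenerate} if it has a regular cylinder $B\times I$ such that no smooth positive $\ell$ solves $\cM\ell=0$ in $B\times I'$ for any open interval $I'\subset I$.
\end{definition}

Our first main result is proved in Section \ref{sec:local}.

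\begin{theorem}[\bf Local exact controllability]\label{thm:local}
Let $\bar P$ be a nondegenerate trajectory on $[0,T]$ with sensitivity $\bar f$, and let $0<\theta<\frac12$. There are $\delta_0,C>0$ with the following property. If $P_0\in X_+$ is compatible with $\bar P(0)$ and $\|P_0-\bar P(0)\|_X\le\delta_0$, then there is $g\in C_c(\omega\times(0,T))$ with
\[
\|g\|_{L^\infty}\le C\|P_0-\bar P(0)\|_X^\theta
\]
such that the trajectory $P$ issued from $P_0$ with $f=\bar f+g$ exists on $[0,T]$ and $P(T)=\bar P(T)$.
\end{theorem}

The second result turns this sufficient condition into a characterization.

\begin{theorem}[\bf Characterization]\label{thm:char}
Let $\bar P$ be a trajectory on $[0,T]$ with sensitivity $\bar f$.
\begin{enumerate}
\item[(a)] In the conservative case, suppose that $\bar f$ is smooth in $\omega\times(0,T)$. Then $\bar P$ is locally controllable on $[0,T]$ if and only if $\bar P(0)$ is not homogeneous.
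\item[(b)] In the logistic case, suppose that $\bar f$ is a constant $\chi\in\R$. Then $\bar P$ is locally controllable on every interval $[t_1,t_2]\subset(0,T)$ if and only if there is no open interval $I\subset(0,T)$ on which a smooth positive $\ell$ solves $\cM\ell=0$ in $\Omega\times I$.
\item[(c)] In both cases, a nonconstant steady state in $X_+$ with constant sensitivity is nondegenerate, and hence locally controllable, for every $\omega$ and $T$. A constant steady state in $X_+$ is never locally controllable.
\end{enumerate}
\end{theorem}

The last two results are global. In them the sensitivity vanishes outside $\omega$, which is no restriction when $\omega=\Omega$. We compare \eqref{ks} with the system driven by an arbitrary vector flux $J$,
\begin{equation}\label{flux}
\partial_tu-D_u\Delta u+\nabla\cdot J=ru-\mu u^2,\qquad \partial_tv-D_v\Delta v+\alpha v=\beta u,
\end{equation}
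under no-flux boundary conditions.

\begin{theorem}[\bf A scalar sensitivity imitates any flux]\label{thm:relax}
Let $J\in L^q(\Omega\times(0,T);\R^d)$ vanish outside $\omega\times(0,T)$. Let $P^*\in C([0,T];X_+)$ solve \eqref{flux}, with $P^*(0)$ not homogeneous. For every $\eta>0$ there is $f\in C_c^\infty(\omega\times(0,T))$ whose trajectory $P$ issued from $P^*(0)$ exists on $[0,T]$ and satisfies $\|P(T)-P^*(T)\|_X<\eta$.
\end{theorem}

\begin{theorem}[\bf Global exact controllability]\label{thm:global}
Let $\bar P$ be either
\begin{enumerate}
\item[(a)] a nondegenerate steady state whose sensitivity $\bar f\in C^\infty(\overline\Omega)$ vanishes in $\Omega\setminus\omega$, or
\item[(b)] in the conservative case, a trajectory on $[0,\infty)$ with $\bar f=0$ and $\bar P(0)$ not homogeneous.
\end{enumerate}
A state $P_0\in X_+$ can be steered to $\bar P(T)$ at some time $T$, by a bounded sensitivity vanishing outside $\omega$, if and only if $P_0$ is not homogeneous and is compatible with $\bar P(0)$.
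\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(a)] For small $\delta_0$, the control of Theorem \ref{thm:local} respects box constraints $\xi_1\le f\le\xi_2$ as in \cite{SWY}, provided $\bar f$ satisfies them with a positive margin in $\omega$. Thus every positive stationary pattern of the classical model, stable or not, is reached exactly from all nearby compatible states by a slight change of $\chi$ in an arbitrarily small ball.
\item[(b)] Theorem \ref{thm:relax} applies to $J=uF\nabla v$ with $F$ a bounded matrix supported in $\omega$. Scalar and matrix-valued sensitivities supported in $\omega$ therefore have reachable sets with the same closure.
\item[(c)] For $\omega=\Omega$, Theorems \ref{thm:char}(c) and \ref{thm:global} show that each nonhomogeneous state in $X_+$ can be turned exactly into each compatible positive stationary pattern of the classical model.
\item[(d)] The controls in Theorems \ref{thm:relax} and \ref{thm:global} are large and change sign, so these two theorems say nothing about a fixed box. The time in Theorem \ref{thm:global} cannot in general be small, since $v(T)\ge e^{-\alpha T}\min v(0)$.
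\end{enumerate}
\end{remark}

\subsection{Novelty, motivation and background}
A linearization cannot be expected to give Theorem \ref{thm:local}. This is easiest to see in the model geometry of a rectangle, with $r=\mu=0$, $\bar f=0$ and $\bar v=\bar v(x_1,t)$. The linearized control term is then an $x_1$-derivative. The average in $x_1$ of the density perturbation solves an uncontrolled heat equation, and infinitely many directions are lost.

We use a quadratic effect instead. Let $fu$ oscillate with wavelength $\eps$ and amplitude $\delta/\eps$, in a direction oblique to $\nabla v$. The cells form a ripple of height $\delta$. This ripple produces one in $\nabla v$, of height $\delta\eps$ and in phase with the control. The product of the two oscillations has a mean of size $\delta^2$, and this mean points along the wave vector and not along $\nabla v$. Superposing waves gives any flux (Proposition \ref{prop:wave}). An error of size $\varrho$ is thus corrected by a control of size about $\sqrt\varrho$, and a superlinear iteration removes it in finite time.

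Several ingredients have known sources. Quadratic terms were used to recover lost directions by Coron and Cr\'epeau \cite{CC}, and Beauchard and Marbach \cite{BM} recovered infinitely many for a specially designed parabolic equation. Cancelling an error by waves whose amplitude is its square root is the idea of convex integration, as in \cite{DS}. Enlarging a control system by fast oscillations is central to the method of Agrachev and Sarychev \cite{AS}. Iterations on shrinking time intervals appear in \cite{LR} and, for bilinear control, in \cite{ACU}. Our linear step uses fictitious controls \cite{GP} and algebraic solvability \cite{CL}.

\subsection{Existing results on controlled Keller--Segel systems}
The published controllability results that we know for chemotaxis use sources or boundary data as controls. Guo and Zhang \cite{GZ} proved local exact controllability to trajectories with a localized source of cells. Chaves-Silva and Guerrero \cite{CG} treated constant states with a source of chemical, and Tao and Zhang \cite{TZ} a model with logarithmic sensitivity. Boundary controls are used by Bapu \cite{Ba} for a parabolic--elliptic system, and by Tao and Yang \cite{TY}, who obtain small-time global controllability of a chemotaxis--fluid system. All these controls add or remove matter, and they remain effective at homogeneous states.

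The closest work on drift controls is that of Duprez and Lissy \cite{DL} on the Fokker--Planck equation with Dirichlet conditions. They prove local controllability to trajectories by a localized vector drift. For a drift with fewer components they need a rank condition, they give an uncontrollable example, and they leave open a necessary and sufficient condition. Theorem \ref{thm:char} gives such a condition for \eqref{ks}, where there is one drift component and two equations. Vector drifts acting on the whole domain are studied in \cite{EKKB}. For homogenization of chemotaxis models, see \cite{MP} on random coefficients and \cite{MI} on the drift caused by a short-wave external signal.

\subsection{Structure of the paper}
Section \ref{sec:prelim} collects the analytic tools, and Section \ref{sec:wave} constructs the oscillating controls. Theorems \ref{thm:local} and \ref{thm:char} are proved in Sections \ref{sec:local} and \ref{sec:char}. The global theorems are proved in Section \ref{sec:global}. An appendix contains the proof of an observability inequality.

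\section{Notations, functional setup and some known results}\label{sec:prelim}

All equations carry no-flux conditions in the variational sense: $\nabla\cdot F$ stands for the functional $\phi\mapsto-\int_\Omega F\cdot\nabla\phi$. We write $\langle p\rangle:=\int_\Omega p\,dx$. Norms $C^m$ of functions of $(x,t)$ involve both variables. Given $f$, set
\[
\cH v:=\beta^{-1}(\partial_t-D_v\Delta+\alpha)v,\qquad
\cK(u,v,h):=\partial_tu-D_u\Delta u+\nabla\cdot\big((fu+h)\nabla v\big)-ru+\mu u^2 .
\]
We work with the system
\begin{equation}\label{hsys}
\cK(u,v,h)=G_0+\nabla\cdot G_1,\qquad \cH v=u,
\end{equation}
where $G=(G_0,G_1)$ is a source. A solution with $G=0$ and $u>0$ is a trajectory for the sensitivity $f+h/u$. For a fixed triple $(u,v,f)$, define
\begin{gather*}
\cL(w,z):=\partial_tw-D_u\Delta w+\nabla\cdot(fw\nabla v+fu\nabla z)-(r-2\mu u)w,\\
\cP z:=\cL(\cH z,z),\qquad \cD h:=\nabla\cdot(h\nabla v).
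\end{gather*}
Then we have the exact identity
\begin{equation}\label{expand}
\cK(u+w,v+z,h)=\cK(u,v,0)+\cL(w,z)+\cD h+\nabla\cdot\big((fw+h)\nabla z\big)+\mu w^2 .
\end{equation}

We use the following classical facts, on time intervals of bounded length and for a constant $D>0$.
\begin{itemize}
\item \emph{Semigroup bounds} \cite[Lemma 1.3]{Wi}. For $p\in\{q,\infty\}$,
\[
\|e^{t\Delta}y\|_{W^{1,p}}\le Ct^{-\frac12}\|y\|_{L^p},\qquad
\|e^{t\Delta}(G_0+\nabla\cdot G_1)\|_{L^\infty}\le Ct^{-\frac12-\frac d{2q}}\|G\|_{L^q}.
\]
\item \emph{Regularity} \cite{LSU}. The solution of $\partial_ty-D\Delta y=G_0+\nabla\cdot G_1$ with zero initial value has a space-time H\"older norm at most $C\|G\|_{L^q}$. By bootstrapping, solutions of \eqref{hsys} are smooth in any open set where $f,h,G$ are smooth. Trajectories with constant $f$ are smooth up to $\partial\Omega$ for $t>0$. They are also real analytic in $x\in\Omega$, because they solve an analytic parabolic system \cite{Fr}.
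\item \emph{Maximal regularity} \cite{LSU}. Let $1<p<\infty$, $\lambda\ge1$, and $\partial_ty-D\Delta y+\lambda y=F$ with zero initial value. In space-time norms, with $C$ independent of $\lambda$,
\begin{equation}\label{maxreg}
\lambda\|y\|_{L^p}+\lambda^{1/2}\|\nabla y\|_{L^p}+\|\nabla^2y\|_{L^p}\le C\|F\|_{L^p}.
\end{equation}
Indeed, the first term is bounded by contractivity, the last by the usual estimate, and the second by interpolation. Suppose instead that $F=F_0+\sum\partial_iF_i+\sum\partial_i\partial_jF_{ij}$, with $F_i,F_{ij}$ supported away from $\partial\Omega$. Then duality gives
\begin{equation}\label{dual}
\|y\|_{L^q}\le C\Big(\lambda^{-1}\|F_0\|_{L^q}+\lambda^{-1/2}\sum\|F_i\|_{L^q}+\sum\|F_{ij}\|_{L^q}\Big).
\end{equation}
\item \emph{Bogovski\u{\i}'s operator} \cite[Section III.3]{Ga}. On a ball $B$ the divergence has a linear right inverse from $\{p\in C_c^\infty(B):\langle p\rangle=0\}$ to $C_c^\infty(B;\R^d)$, bounded from $H^m$ to $H^{m+1}$ for every $m$.
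\item \emph{Backward uniqueness} \cite{LM}. Let $A$ be a positive definite self-adjoint operator on a Hilbert space $H$. If $Y\in L^2(0,T;D(A))\cap H^1(0,T;H)$ satisfies $\|Y'+AY\|\le C\|A^{1/2}Y\|$ and $Y(T)=0$, then $Y\equiv0$.
\end{itemize}

\begin{lemma}\label{lem:stab}
For bounded $f,h$ and $G\in L^q$, the system \eqref{hsys} is locally well posed in $X$, and a solution continues as long as $u$ is bounded. Moreover, let $P^a$ solve it on $[t_1,t_2]$ with source $G^a$, and suppose that $t_2-t_1$, $\|f\|_{L^\infty}$, $\|h\|_{L^\infty}$ and $\sup\|P^a\|_X$ are at most $M$. There is $C=C(M)$ such that, if
\[
\eta:=\|P_1-P^a(t_1)\|_X+\|G-G^a\|_{L^q}\le C^{-1},
\]
then the solution $P$ with source $G$ and $P(t_1)=P_1$ exists on $[t_1,t_2]$, and $\sup\|P-P^a\|_X\le C\eta$.
\end{lemma}

\begin{proof}
The maps sending $(u,v)$ to $(fu+h)\nabla v$, to $ru-\mu u^2$ and to $u$ are Lipschitz from bounded subsets of $X$ to $L^q(\Omega)$. Since $q>d+2$, the singular factors in the semigroup bounds belong to $L^{q/(q-1)}(0,M)$. Duhamel's formula, the contraction principle and Gr\"onwall's lemma give the result.
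\end{proof}

The next lemma is a variant of the observability inequality of \cite{GZ} that allows different diffusion coefficients. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:obs}
Let $B_0\Subset\Omega$ be a ball and $D_1,D_2,M>0$. There is $C>0$ with the following property. Let $0<\tau\le1$, and let $\phi,\psi\in L^2(0,\tau;H^1(\Omega))\cap C([0,\tau];L^2(\Omega))$ satisfy
\[
\partial_t\phi-D_1\Delta\phi=F_1,\qquad \partial_t\psi-D_2\Delta\psi=F_2+\nabla\cdot F_3,\qquad |F_i|\le M(|\phi|+|\nabla\phi|+|\psi|).
\]
Then $\|(\phi,\psi)(\tau)\|_{L^2(\Omega)}\le e^{C/\tau}\|(\phi,\psi)\|_{L^2(B_0\times(0,\tau))}$.
\end{lemma}

\begin{corollary}\label{cor:uc}
If a trajectory on $[t_1,t_2]$ starts from a nonhomogeneous state, then $\nabla v$ does not vanish identically in $\omega\times(t_1,t_2)$.
\end{corollary}

\begin{proof}
Otherwise $v=V(t)$ in $\omega$. The equations then give $u=U(t)$ in $\omega$, with $U'=rU-\mu U^2$ and $V'+\alpha V=\beta U$. Lemma \ref{lem:obs} applies to $\phi=v-V$ and $\psi=u-U$, with $F_3=-fu\nabla\phi$. Hence $\phi=\psi=0$ in $\Omega$ for all $t>t_1$ near $t_1$, and by continuity at $t_1$.
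\end{proof}

\section{Oscillating sensitivities}\label{sec:wave}

The following construction is the basis of both the local and the global results. By \eqref{expand}, it says that oscillations can imitate a flux $\delta^2\sigma^2K$, for any vector field $K$, at the price of a sink $\mu\delta^2\sigma^2$.

\begin{proposition}\label{prop:wave}
Let $Q$ be a regular cylinder for $(u,v,f)$ and let $N\ge1$ be an integer. There are $m\in\mathbb N$ and $C_0\ge1$ with the following property. Let $\delta,\eps\in(0,1]$ and $\Lambda\ge1$. Let $\sigma\in C_c^\infty(Q)$ and $K\in C_c^\infty(Q;\R^d)$ satisfy $\|\sigma\|_{C^m}+\|K\|_{C^m}\le\Lambda$, and put $E:=C_0\Lambda^{C_0}$. Then there are smooth $z,h,G$, supported in $\operatorname{supp}\sigma$, such that with $w:=\cH z$,
\begin{equation}\label{waveid}
\cP z+\cD h+\nabla\cdot\big((fw+h)\nabla z\big)+\mu w^2=\delta^2\big(\nabla\cdot(\sigma^2K)+\mu\sigma^2\big)+G_0+\nabla\cdot G_1
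\end{equation}
and
\begin{equation}\label{waveest}
\begin{gathered}
|G|\le E(\delta\eps^N+\delta^2\eps),\qquad |h|\le E\delta/\eps,\\
|w|\le2\sqrt d\,\delta|\sigma|+E\delta\eps,\qquad |z|+|\nabla z|\le E\delta\eps .
\end{gathered}
\end{equation}
Moreover $h=\nabla\cdot H+h'$, where $H,h'$ are smooth, supported in $\operatorname{supp}\sigma$, and bounded by $E\delta$.
\end{proposition}

\begin{proof}
There are four steps.

\textbf{Step 1. Phases.} Use a cut-off to extend $\nabla v$ from $\overline Q$ to a smooth field on $\R^d\times\R$ that equals $\mathbf e$ outside a compact set and has positive scalar product with $\mathbf e$. For each $t$, the flow of this field started from $\mathbf e^\perp$ is a diffeomorphism $\R\times\mathbf e^\perp\to\R^d$, depending smoothly on $t$. The components $y_0,\dots,y_{d-1}$ of its inverse satisfy, on $\overline Q$,
\[
\nabla v\cdot\nabla y_0=1,\qquad \nabla v\cdot\nabla y_i=0\quad(i\ge1).
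\]
The vectors $\nabla v,\nabla y_1,\dots,\nabla y_{d-1}$ form a basis. With $\kappa:=\beta D_u/D_v$, write
\[
K/\kappa-\nabla y_0=c_0\nabla v+\sum_{i=1}^{d-1}c_i\nabla y_i .
\]
Let $n:=2(d-1)$ and $L:=C\Lambda$, with $C$ so large that $n|c_i|\le L$. For $1\le i\le d-1$ set
\[
\Phi_{2i-1}:=y_0+Ly_i,\quad \Phi_{2i}:=y_0-Ly_i,\qquad \pi_{2i-1}:=\frac1n+\frac{c_i}{2L},\quad \pi_{2i}:=\frac1n-\frac{c_i}{2L}.
\]
Then $\nabla v\cdot\nabla\Phi_j=1$, so $|\nabla\Phi_j|$ is bounded below independently of $\Lambda$. Also
\begin{equation}\label{convex}
\pi_j\ge\frac1{2n},\qquad \sum_{j=1}^n\pi_j=1,\qquad \kappa\sum_{j=1}^n\pi_j\nabla\Phi_j=K-\kappa c_0\nabla v .
\end{equation}

\textbf{Step 2. Absorbing oscillating terms.} Call \emph{amplitude} a polynomial in $\eps$ whose coefficients are supported in $\operatorname{supp}\sigma$ and are built from $\sigma$, $c_0$, $\sqrt{\pi_j}$, $\Phi_j$, $|\nabla\Phi_j|^{-2}$, $u$, $v$, $f$ by linear combinations, products and differentiations. Only finitely many amplitudes occur below, and their form depends only on $N$. They are therefore all bounded by $C\Lambda^C$, if $m$ is large enough.

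The symbol $\cO_0$ denotes an amplitude. The symbols $\cO_1,\cO_2$ denote finite sums of terms $Ae^{i\Phi/\eps}$, with $A$ a scalar or vector amplitude. In $\cO_1$ the phases are $\Phi=\pm j\Phi_j$. In $\cO_2$ they are $\pm(j\Phi_j+l\Phi_l)$, or $j\Phi_j-l\Phi_l$ with $j\ne l$. For each of these phases, $k:=\nabla v\cdot\nabla\Phi$ is a nonzero integer. With $\mathcal T:=(i\eps/k)\cD$ we have $\cD(Ae^{i\Phi/\eps})=(ik/\eps)e^{i\Phi/\eps}(1-\mathcal T)A$. Hence, for $M\ge1$,
\begin{equation}\label{absorb}
Ae^{i\Phi/\eps}=\cD\Big(\frac{\eps}{ik}\,e^{i\Phi/\eps}\sum_{p=0}^{M-1}\mathcal T^pA\Big)+e^{i\Phi/\eps}\,\mathcal T^MA .
\end{equation}
In short, $\cO_l=\cD(\eps\cO_l)+\eps^M\cO_l$ for $l=1,2$. This decomposition preserves real-valuedness.

\textbf{Step 3. Linear terms.} Put $b_j:=\sigma\sqrt{2\pi_j}$, $S_j:=\sin(j\Phi_j/\eps)$, $C_j:=\cos(j\Phi_j/\eps)$ and
\[
z:=\delta\eps^2\sum_{j=1}^n\frac{\beta b_j}{D_vj^2|\nabla\Phi_j|^2}\,S_j .
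\]
Differentiation gives
\begin{gather*}
\nabla z=\delta\eps\Big(\sum_j\frac{\beta b_j\nabla\Phi_j}{D_vj|\nabla\Phi_j|^2}C_j+\eps\cO_1\Big),\qquad w=\delta\Big(\sum_jb_jS_j+\eps\cO_1\Big),\\
\cP z=\delta\eps^{-2}\Big(D_u\sum_jj^2|\nabla\Phi_j|^2b_jS_j+\eps\cO_1\Big).
\end{gather*}
By \eqref{absorb} with $M=N+2$, there is $h_1$ such that
\[
\cP z+\cD h_1=\delta\eps^N\cO_1,\qquad h_1=\delta\eps^{-1}\Big(D_u\sum_jj|\nabla\Phi_j|^2b_jC_j+\eps\cO_1\Big).
\]

\textbf{Step 4. Quadratic terms.} At leading order, the nonoscillating parts of the products come only from $C_j^2$ and $S_j^2$. Using \eqref{convex}, we find
\[
(fw+h_1)\nabla z=\delta^2\big(\sigma^2K-\kappa\sigma^2c_0\nabla v+\cO_2+\eps\cO_0\big),\qquad w^2=\delta^2\big(\sigma^2+\cO_2+\eps\cO_0\big).
\]
The two terms $\cO_2$ contribute $\delta^2\eps^{-1}\cO_2$ to the left side of \eqref{waveid}. By \eqref{absorb} with $M=2$, there is $h_2=\delta^2\cO_2$ such that $\cD h_2$ cancels this contribution up to $\delta^2\eps\cO_2$. Set
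\[
h:=h_1+h_2+\delta^2\kappa\sigma^2c_0 .
\]
The last summand cancels the flux $-\delta^2\kappa\sigma^2c_0\nabla v$. The only term not yet counted is the flux $(h-h_1)\nabla z$, which is bounded by $C\Lambda^C\delta^3\eps$ and is put into $G_1$. This proves \eqref{waveid}. The bounds \eqref{waveest} follow, since $\sum_j|b_j|\le\sqrt{2n}\,|\sigma|\le2\sqrt d\,|\sigma|$. Finally, \eqref{absorb} with $M=1$ gives $h_1=\nabla\cdot(\delta\cO_1\nabla v)+\delta\cO_1$, which yields $H$ and $h'$.
\end{proof}

\section{Proof of the main Theorem \ref{thm:local}}\label{sec:local}

In this section $\cK,\cL,\cP,\cD$ refer to $(\bar u,\bar v,\bar f)$, and $Q=B\times I$ is the cylinder given by nondegeneracy. We first control the linearized system by a vector flux. We then imitate that flux by Proposition \ref{prop:wave} and iterate.

\subsection{The linearized system with a vector control}

\begin{proposition}\label{prop:lin}
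There are a ball $B'\Subset B$ and an open interval $I_*\subset I$ of length at most $1$ such that, for each $m$, the following holds with some constant $C$. Let $[t_0,t_0+\tau]\subset I_*$ and $Y_0=(W_0,Z_0)\in X$. In the conservative case assume $\langle W_0\rangle=\langle Z_0\rangle=0$. Then there is a smooth field $J$, supported in $B'\times[t_0+\frac\tau3,t_0+\frac{2\tau}3]$, such that the solution $Y=(W,Z)$ of
\begin{equation}\label{linsys}
\cL(W,Z)+\nabla\cdot J=0,\qquad \cH Z=W,\qquad Y(t_0)=Y_0
\end{equation}
satisfies $Y(t_0+\tau)=0$ and $\|J\|_{C^m}+\sup\|Y\|_X\le e^{C/\tau}\|Y_0\|_X$.
\end{proposition}

\begin{proof}
\textbf{Step 1. Choice of $B'$ and $I_*$.} In the conservative case any choice will do. In the logistic case, for $\varphi\in C_c^\infty(B)$ define the ordinary differential operator $M_\varphi\ell:=\beta^{-1}\langle\varphi\,\cM\ell\rangle$. Integration by parts shows that, for $c\in C_c^\infty(I)$,
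\begin{equation}\label{transpose}
\int_I\ell\,\langle\cP(c\varphi)\rangle\,dt=\int_Ic\,M_\varphi\ell\,dt .
\end{equation}
We have $\cM\ell=\ell''+(a-\alpha)\ell'+(\partial_ta+D_v\Delta a-\alpha a)\ell$. If $\nabla a$ vanished in $Q$, then $\ell=\exp(-\int a\,dt)$ would solve $\cM\ell=0$, which is excluded. So there is $\varphi_1$ with $\langle\varphi_1\rangle=0$ and $\langle a\varphi_1\rangle\ne0$ on a subinterval of $I$. There $M_{\varphi_1}=k_1(t)(\partial_t-k(t))$ with $k_1\neq0$.

Let $\ell_0:=\exp\int k\,dt$. By nondegeneracy there is $\varphi_2$ with $M_{\varphi_2}\ell_0\ne0$ on a smaller interval. Dividing $M_{\varphi_2}$ on the right by $\partial_t-k$ leaves a remainder of order zero, namely multiplication by the nonvanishing function $\ell_0^{-1}M_{\varphi_2}\ell_0$. On this smaller interval there are therefore ordinary differential operators $N_1,N_2$ with smooth coefficients such that
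\[
N_1M_{\varphi_1}+N_2M_{\varphi_2}=\mathrm{Id}.
\]
Take $I_*$ relatively compact in it, and take $B'$ containing the supports of $\varphi_1,\varphi_2$. By \eqref{transpose}, with $N_i^*$ the formal adjoints,
\begin{equation}\label{rightinv}
\big\langle\cP(\varphi_1N_1^*c+\varphi_2N_2^*c)\big\rangle=c\qquad\text{for all }c\in C_c^\infty(I_*).
\end{equation}

\textbf{Step 2. Two rough controls.} Write $\mathbb LY:=(\cL(W,Z),\cH Z-W)$ and $I_1:=[t_0+\frac\tau3,t_0+\frac{2\tau}3]$, and fix a ball $B_0\Subset B'$. The gradient $\nabla\bar v$ is bounded on $\Omega\times I$, because $\bar u$ is bounded and $\inf I>0$. After $Z$ is multiplied by a large constant, the system $\mathbb LY=0$ is strongly parabolic, so it is well posed in $L^2\times L^2$. Its adjoint is
\[
-\partial_t\phi-D_u\Delta\phi=\bar f\nabla\bar v\cdot\nabla\phi+a\phi+\beta\psi,\qquad
-\partial_t\psi-D_v\Delta\psi=-\alpha\psi-\nabla\cdot(\bar f\bar u\nabla\phi),
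\]
to which Lemma \ref{lem:obs} applies after time reversal. Let $Y^f$ solve $\mathbb LY^f=0$ with $Y^f(t_0)=Y_0$. By duality there is $Y^c$, equal to $Y^f$ before $I_1$ and to $0$ after $I_1$, such that $\mathbb LY^c\in L^2$ is supported in $\overline{B_0}\times I_1$ and $\|Y^c\|_{L^2}\le e^{C/\tau}\|Y_0\|_X$.

\textbf{Step 3. One smooth control.} Call a function \emph{admissible} if it is smooth, is supported in $B'\times I_1$, and has $C^m$ norm at most $e^{C_m/\tau}\|Y_0\|_X$ for every $m$. Let $\zeta\in C_c^\infty(B')$ equal $1$ near $\overline{B_0}$. Let $\Theta(t)$ be a rescaled smooth step, equal to $1$ before $I_1$ and to $0$ after it. Put $Y:=(1-\zeta)Y^c+\zeta\Theta Y^f$. Then $Y(t_0)=Y_0$, $Y=0$ after $I_1$, and
\[
(p_1,p_2):=\mathbb LY=[\mathbb L,\zeta](\Theta Y^f-Y^c)+\zeta[\mathbb L,\Theta]Y^f .
\]
Near the supports of these commutators, the functions on which they act solve a homogeneous strongly parabolic system with smooth coefficients. Interior estimates bound their $C^m$ norms there by a power of $\tau^{-1}$ times their $L^2$ norms. So $p_1,p_2$ are admissible. After replacing $W$ by $W+p_2$, we have $\cH Z=W$ and $\cL(W,Z)=p$ with $p$ admissible.

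\textbf{Step 4. Removing the mean.} We claim that $\langle\cP z\rangle=\langle p\rangle$ for some admissible $z$. In the logistic case this is \eqref{rightinv}. In the conservative case, $\langle Z\rangle''+\alpha\langle Z\rangle'=\beta\langle p\rangle$, and $\langle Z\rangle$ vanishes outside $I_1$ by the assumption on $Y_0$. We may then take $z=\langle Z\rangle\varphi$, with $\varphi\in C_c^\infty(B')$ and $\langle\varphi\rangle=1$.

Subtract $(\cH z,z)$ from $Y$. The source becomes $p-\cP z$, which is admissible and has zero integral at each time. Bogovski\u{\i}'s operator writes it as $-\nabla\cdot J$ with $J$ admissible. Thus \eqref{linsys} holds. The argument of Lemma \ref{lem:stab} gives $\sup\|Y\|_X\le C(\|Y_0\|_X+\|J\|_{L^\infty})$.
\end{proof}

\subsection{One nonlinear step}

\begin{lemma}\label{lem:step}
Let $0<\theta<\frac12$. There are $\gamma,C_*>0$ with the following property. Let $[t_0,t_0+\tau]\subset I_*$ and $0<\varrho\le e^{-C_*/\tau}$. Let $P_0$ be compatible with $\bar P(t_0)$, with $\|P_0-\bar P(t_0)\|_X\le\varrho$. Then there is $g\in C_c(B\times(t_0,t_0+\tau))$ such that the trajectory with $P(t_0)=P_0$ and $f=\bar f+g$ exists on $[t_0,t_0+\tau]$ and satisfies
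\[
\|g\|_{L^\infty}+\sup\|P-\bar P\|_X\le\varrho^\theta,\qquad \|(P-\bar P)(t_0+\tau)\|_X\le\varrho^{1+\gamma}.
\]
\end{lemma}

\begin{proof}
Let $b:=(\frac12-\theta)/3<\frac16$ and fix $N\ge1/b$. Take $m,C_0$ from Proposition \ref{prop:wave} for $Q$ and $N$, and set
\[
\gamma:=\frac b{10C_0},\qquad \eps:=\varrho^b,\qquad \delta^2:=\varrho^{1+2\gamma},\qquad \Lambda:=\varrho^{-4\gamma}.
\]
By taking $C_*$ large we may assume that $\varrho$ is small and that each factor $e^{C/\tau}$ below is at most $\varrho^{-\gamma}$.

Proposition \ref{prop:lin} with $Y_0=P_0-\bar P(t_0)$ gives $J$ and $Y=(W,Z)$ such that
\[
\|J\|_{C^m}+\sup\|Y\|_X\le\varrho^{1-\gamma}.
\]
Choose $\sigma\in C_c^\infty(B\times(t_0,t_0+\tau))$ with $0\le\sigma\le1$, $\sigma=1$ on $\operatorname{supp}J$, and $\|\sigma\|_{C^m}\le C\tau^{-m}\le\varrho^{-\gamma}$. Put $K:=J/\delta^2$, so that $\delta^2\sigma^2K=J$ and $\|K\|_{C^m}\le\varrho^{-3\gamma}$. Proposition \ref{prop:wave} applies with $E=C_0\varrho^{-2b/5}\le\varrho^{-b/2}$. It gives $w,z,h,G$ with
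\[
|G|\le2\varrho^{1+b/2},\qquad |h|+|w|+|z|+|\nabla z|\le C\varrho^{\frac12-\frac{3b}2}\le C\varrho^{1/4}.
\]

Let $P^a=(u^a,v^a):=\bar P+Y+(w,z)$. Then $\cH v^a=u^a$, $P^a(t_0)=P_0$ and $P^a(t_0+\tau)=\bar P(t_0+\tau)$. We combine \eqref{expand}, \eqref{waveid} and \eqref{linsys}. The terms $\nabla\cdot J$ cancel, and
\[
\cK(u^a,v^a,h)=G_0+\mu\delta^2\sigma^2+\mu W(W+2w)+\nabla\cdot\big(G_1+(\bar fw+h)\nabla Z+\bar fW\nabla(Z+z)\big).
\]
The $L^q$ norm of this source is at most
\[
C\big(\varrho^{1+b/2}+\varrho^{1+2\gamma}+\varrho^{\frac54-\gamma}+\varrho^{2-2\gamma}\big)\le C\varrho^{1+2\gamma}.
\]
By Lemma \ref{lem:stab}, the solution $P=(u,v)$ of \eqref{hsys} with this $h$, zero source and $P(t_0)=P_0$ satisfies $\sup\|P-P^a\|_X\le C\varrho^{1+2\gamma}\le\varrho^{1+\gamma}$. In particular $u\ge\frac12\min\bar u$. Set $g:=h/u$. The remaining bounds follow from $\frac12-\frac{3b}2>\theta$.
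\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}
Choose $t_0\in I_*$ and $\tau_0>0$ such that, with $\tau_k:=\tau_0(1+\gamma)^{-k}$ and $t_{k+1}:=t_k+\tau_k$, the limit $t_\infty$ of $t_k$ belongs to $I_*$. We may assume $P_0\ne\bar P(0)$. Take $g=0$ on $[0,t_0]$. For small $\delta_0$, Lemma \ref{lem:stab} gives
\[
\sup_{[0,t_0]}\|P-\bar P\|_X\le\varrho_0:=C\|P_0-\bar P(0)\|_X\le e^{-C_*/\tau_0}.
\]
The numbers $\varrho_k:=\varrho_0^{(1+\gamma)^k}$ then satisfy $\varrho_k\le e^{-C_*/\tau_k}$ for all $k$. Compatibility persists by \eqref{mass}. So Lemma \ref{lem:step} can be applied successively on the intervals $[t_k,t_{k+1}]$, with $\varrho=\varrho_k$. On the $k$-th interval, $|g|+\|P-\bar P\|_X\le\varrho_k^\theta$, and this tends to $0$. Set $g=0$ and $P=\bar P$ on $[t_\infty,T]$. Then $g$ is continuous, supported in $\overline Q$ and bounded by $\varrho_0^\theta$, and $P$ is the required trajectory. \qed

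\section{Proof of Theorem \ref{thm:char}}\label{sec:char}

\begin{lemma}\label{lem:back}
A trajectory issued from a homogeneous state stays homogeneous. In the conservative case, a trajectory issued from a nonhomogeneous state never becomes homogeneous.
\end{lemma}

\begin{proof}
The first claim follows from uniqueness. For the second, let $w,z$ be $u,v$ minus their spatial averages. Then
\[
\partial_tw-D_u\Delta w=-\nabla\cdot(fu\nabla z),\qquad \cH z=w.
\]
Let $A_0=-\Delta$ with Neumann conditions, acting on functions of zero mean. Put $Y:=(A_0^{-1/2}w,z)$ and $A:=\operatorname{diag}(D_uA_0,D_vA_0+\alpha)$. In $L^2$ norms,
\[
\|Y'+AY\|\le C(\|\nabla z\|+\|w\|)\le C\|A^{1/2}Y\|.
\]
Backward uniqueness gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
\textbf{Part (a).} If $\bar P(0)$ is not homogeneous, Corollary \ref{cor:uc} gives a regular cylinder and Theorem \ref{thm:local} applies. If $\bar P(0)$ is homogeneous, then so is $\bar P(T)$, and by Lemma \ref{lem:back} no nonhomogeneous state reaches it.

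\textbf{Part (b).} Suppose that $\ell>0$ solves $\cM\ell=0$ in $\Omega\times I$. The function $\psi:=-(\ell'+a\ell)/\beta$ satisfies $\partial_t\psi+D_v\Delta\psi-\alpha\psi=0$ and the Neumann condition. Every trajectory $(u,v)$, whatever its sensitivity, therefore obeys
\[
\frac d{dt}\int_\Omega\big(\ell(u-\bar u)+\psi(v-\bar v)\big)=-\mu\ell\int_\Omega(u-\bar u)^2\le0 .
\]
For $[t_1,t_2]\subset I$ and small $\eta>0$, the state $(\bar u(t_1)-\eta,\bar v(t_1))$ makes this integral negative. Hence it cannot be steered to $\bar P(t_2)$.

Conversely, suppose that no such $\ell$ exists, and fix $[t_1,t_2]\subset(0,T)$. The signal $\bar v$ is nonconstant in $x$ at some time of $(t_1,t_2)$. Indeed, otherwise $\bar u$ would be constant in $x$ too, and $\exp(-\int a\,dt)$ would be a solution. By analyticity, $\nabla\bar v$ does not vanish identically in $\omega$ at that time. So there is a regular cylinder $B\times I$ with $\overline I\subset(t_1,t_2)$. Since $\cM\ell$ is analytic in $x$, a solution in $B\times I'$ would be one in $\Omega\times I'$. Thus $\bar P$ is nondegenerate on $[t_1,t_2]$, and Theorem \ref{thm:local} applies.

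\textbf{Part (c).} The conservative case is contained in the proof of (a). In the logistic case, a constant steady state has the obstruction $\ell=e^{-at}$ on every interval. Let $\bar P$ be nonconstant. Then $\bar u$ is nonconstant, by the second equation. By the proof of (b), it suffices to exclude a positive solution of $\cM\ell=0$ in $\Omega\times I$.

Such a solution would make $\Delta\bar u$ an affine function of $\bar u$. With $A>0$ the average of $\bar u$, this gives $-\Delta\bar u=\lambda(\bar u-A)$ for some $\lambda>0$. Then $\nabla\bar v=k\nabla\bar u$ with $k=\beta/(D_v\lambda+\alpha)$, and the first equation becomes
\[
\chi k\,\frac{|\nabla\bar u|^2}{\bar u}=F(\bar u),\qquad F(s):=D_u\lambda\Big(\frac As-1\Big)+\chi k\lambda(s-A)+r-\mu s .
\]
By the Neumann condition, $\nabla\bar u$ vanishes at the extrema of $\bar u$ in $\overline\Omega$. So $F$ vanishes at $\min\bar u$ and at $\max\bar u$. Since $F$ is strictly convex on $(0,\infty)$, it is negative between these values, which forces $\chi<0$. But then $F$ is strictly decreasing and cannot have two zeros.
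\end{proof}

\section{Proofs of Theorems \ref{thm:relax} and \ref{thm:global}}\label{sec:global}

In this section we take $f=0$ in \eqref{hsys}, so the sensitivity is $h/u$. Let $S_t$ be the flow of \eqref{ks} with zero sensitivity. By the comparison principle it is globally defined on $X_+$.

\subsection{Oscillations of large amplitude}
We now use Proposition \ref{prop:wave} with $\delta=1$. The control has size $1/\eps$, so Lemma \ref{lem:stab} gives no uniform estimate. We rely instead on the decomposition $h=\nabla\cdot H+h'$.

\begin{proposition}\label{prop:real}
Let $(u,v)\in C([t_1,t_2];X_+)$ solve
\begin{equation}\label{relaxed}
\partial_tu-D_u\Delta u+\nabla\cdot(\sigma^2K)=ru-\mu u^2-\mu\sigma^2,\qquad\cH v=u .
\end{equation}
Assume that $\sigma$ and $K$ are smooth and compactly supported in a cylinder $Q\Subset\omega\times(t_1,t_2)$ that is regular for $(u,v,0)$, and that $2\sqrt d\,|\sigma|<u$. Then $(u,v)(t_2)$ is a limit in $X$ of states reached from $(u,v)(t_1)$ by trajectories with sensitivities in $C_c^\infty(Q)$.
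\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:wave} with $\delta=N=1$. All constants below are independent of $\eps$. By \eqref{expand}, the pair $(u+w,v+z)$ solves \eqref{hsys} with $|G|\le C\eps$. It coincides with $(u,v)$ at $t_1$ and $t_2$, and $u+w\ge c>0$ for small $\eps$.

Let $(u+w+\tilde u,v+z+\tilde v)$ be the solution with the same $h$, the same initial state and zero source. Consider any interval $[t_1,t']\subset[t_1,t_2]$ on which it exists and $|\tilde u|\le1$. There
\begin{equation}\label{error}
\partial_t\tilde u-D_u\Delta\tilde u=-\nabla\cdot(h\nabla\tilde v+G_1)+\tilde a\tilde u-G_0,\qquad\cH\tilde v=\tilde u,
\end{equation}
with $\tilde a$ bounded and zero initial values. Let $\|y\|_\lambda$ be the norm of $e^{-\lambda(t-t_1)}y$ in $L^q(\Omega\times(t_1,t'))$. By \eqref{maxreg},
\[
\lambda^{1/2}\|\nabla\tilde v\|_\lambda+\|\nabla^2\tilde v\|_\lambda\le C\|\tilde u\|_\lambda .
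\]
Write
\[
h\,\partial_i\tilde v=\sum_j\partial_j(H_j\partial_i\tilde v)-\sum_jH_j\partial_i\partial_j\tilde v+h'\partial_i\tilde v ,
\]
where $H$ and $h'$ are bounded uniformly in $\eps$. Then \eqref{dual} gives
\[
\|\tilde u\|_\lambda\le C\big(\|\nabla\tilde v\|_\lambda+\lambda^{-1/2}\|\nabla^2\tilde v\|_\lambda+\lambda^{-1}\|\tilde u\|_\lambda+\eps\big)\le C\lambda^{-1/2}\|\tilde u\|_\lambda+C\eps .
\]
Fixing $\lambda$ large, we obtain $\|\tilde u\|_{L^q}+\|\nabla\tilde v\|_{L^q}\le C\eps$. Hence $h\nabla\tilde v$ is bounded in $L^q$, and by \eqref{error} $\tilde u$ is bounded in a H\"older norm. Since $\tilde u$ vanishes at $t_1$ and is $O(\eps)$ in $L^q$, it tends to $0$ uniformly, at a rate independent of $t'$.

For small $\eps$ the bound $|\tilde u|\le1$ is therefore never saturated, and the solution exists up to $t_2$. Its density $u_\eps$ is positive, and $(\tilde u,\tilde v)(t_2)\to0$ in $X$. The sensitivity $h/u_\eps$ is smooth by interior regularity.
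\end{proof}

\subsection{Instantaneous changes of the density}
Fix a nonhomogeneous $P_0\in X_+$. Let $\cA(t)$ be the closure in $X_+$ of the set of states reached from $P_0$ at time $t$ with sensitivities in $C_c^\infty(\omega\times(0,t))$. By Lemma \ref{lem:stab}, these sets are carried into one another by $S_t$ and by the solutions in Proposition \ref{prop:real}. Define
\[
\cA^+(t_0):=\{P\in X_+:\ S_{t-t_0}P\in\cA(t)\text{ for all }t>t_0\}.
\]
Then $P_0\in\cA^+(0)$ and $\cA(t_0)\subset\cA^+(t_0)$.

Fix a connected open set $\omega'\Subset\omega$. Call a signal \emph{good} if it belongs to $C^2(\overline\Omega)$, satisfies the Neumann condition, and has finitely many critical points in $\omega'$.

\begin{lemma}\label{lem:jump}
Let $(u_1,v_1)\in\cA^+(t_0)$ with $v_1$ good. If $p\in C_c^\infty(\omega')$, $\langle p\rangle=0$ and $u_1+p>0$ in $\overline\Omega$, then $(u_1+p,v_1)\in\cA^+(t_0)$.
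\end{lemma}

\begin{proof}
\textbf{Step 1. One ball.} Suppose that $p$ is supported in a ball $B\Subset\omega'$ with $\mathbf e\cdot\nabla v_1>0$ on $\overline B$ for some $\mathbf e$. Write $p=-\nabla\cdot J_0$ with $J_0\in C_c^\infty(B;\R^d)$. For small $\tau$ let $I:=(t_0+2\tau,t_0+3\tau)$. Let $\Gamma(t)$ increase smoothly from $0$ to $1$, with $\Gamma'$ supported in $I$. Choose $\sigma\in C_c^\infty(B\times I)$ with $0\le\sigma\le\tau$ and $\sigma=\tau$ on the support of $\Gamma'J_0$, and put $K:=\tau^{-2}\Gamma'J_0$.

Solve \eqref{relaxed} from $(u_1,v_1)$ on $[t_0,t_0+4\tau]$. The function $u-\Gamma p$ solves a semilinear heat equation whose right side is locally bounded and locally Lipschitz in the unknown, uniformly in $\tau$. Thus, as $\tau\to0$, we have $u-\Gamma p\to u_1$ in $C(\overline\Omega)$ and $v\to v_1$ in $C^1(\overline\Omega)$, uniformly on this time interval. For small $\tau$, Proposition \ref{prop:real} applies on $[t_0+\tau,t_0+4\tau]$, with initial state $S_\tau(u_1,v_1)\in\cA(t_0+\tau)$. So the final state $P_\tau$ lies in $\cA(t_0+4\tau)$. For $t>t_0$, the states $S_{t-t_0-4\tau}P_\tau\in\cA(t)$ converge to $S_{t-t_0}(u_1+p,v_1)$.

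\textbf{Step 2. Away from critical points.} Let $\omega''$ be $\omega'$ without the critical points of $v_1$. It is connected because $d\ge2$. Suppose that $p\in C_c^\infty(\omega'')$. Use a partition of unity, and move the integrals of the pieces along chains of overlapping balls. This gives $p=p_1+\dots+p_n$, where each $p_i$ has zero integral and is supported in a ball as in Step 1. Add $p_1/k,\dots,p_n/k$ in turn, and repeat $k$ times. The intermediate densities are within $O(1/k)$ of the segment from $u_1$ to $u_1+p$, so they are positive for large $k$. Step 1 applies to each addition.

\textbf{Step 3. General case.} Let $0\le\zeta_k\le1$ be smooth, vanish near the critical points, and tend to $1$ almost everywhere. Fix $\varphi\in C_c^\infty(\omega'')$ with $\langle\varphi\rangle=1$. For large $k$, Step 2 applies to $p_k:=\zeta_kp-\langle\zeta_kp\rangle\varphi$, and $p_k\to p$ in $L^q$. By comparison, the densities of $S_t(u_1+p_k,v_1)$ and $S_t(u_1+p,v_1)$ differ by at most $e^{rt}e^{tD_u\Delta}|p_k-p|$. So the former states converge to the latter in $X$ for each $t>0$.
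\end{proof}

\begin{lemma}\label{lem:morse}
Let $P\in\cA^+(t_0)$ be nonhomogeneous and let $t_1>t_0$. Then $S_{t_1-t_0}P$ is a limit in $X$ of states in $\cA(t_1)$ with good signals.
\end{lemma}

\begin{proof}
By Corollary \ref{cor:uc}, the solution $S_{t-t_0}P$ has a regular cylinder $Q\Subset\omega\times(t_0,t_1)$. Let $0\le\sigma_0\in C_c^\infty(Q)$ be positive on the closure of a smaller cylinder $Q'=B'\times I'$. Let $(\hat u,\hat v)$ solve \eqref{relaxed} from $P$ with $K=0$ and $\sigma=\sigma_0$. If $\sigma_0$ is small, this solution is as close as we wish to $S_{t-t_0}P$, the cylinder $Q$ is regular for it, and $2\sqrt d\,\sigma_0<\hat u$.

Let $\mathcal G$ be the space of $\varphi\in C_c^\infty(Q')$ with $\langle\varphi\rangle=0$ at all times. Let $Z_\varphi$ solve $\cH Z_\varphi=\varphi$ with $Z_\varphi(t_0)=0$. For small $\varphi\in\mathcal G$, the pair $(\hat u+\varphi,\hat v+Z_\varphi)$ solves \eqref{relaxed} with
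\[
\sigma=(\sigma_0^2-2\hat u\varphi-\varphi^2)^{1/2},\qquad \nabla\cdot(\sigma^2K)=-(\partial_t-D_u\Delta-r)\varphi .
\]
Here $\sigma$ is smooth, and $K\in C_c^\infty(Q';\R^d)$ is given by Bogovski\u{\i}'s operator. Apply Proposition \ref{prop:real} from a time slightly after $t_0$. It shows that $(\hat u,\hat v+Z_\varphi)(t_1)\in\cA(t_1)$ for small $\varphi$. This state is smooth up to the boundary.

We claim that for each $x_0\in\Omega$ the map $\varphi\mapsto\nabla Z_\varphi(x_0,t_1)$ sends $\mathcal G$ onto $\R^d$. Let $\xi$ be orthogonal to its range, and let $(\lambda_k,e_k)$ be the Neumann eigenpairs. By Duhamel's formula, for $t\in I'$ the function
\[
x\mapsto\sum_ke^{-(D_v\lambda_k+\alpha)(t_1-t)}\big(\xi\cdot\nabla e_k(x_0)\big)e_k(x)
\]
is constant on $B'$. By analyticity it is constant on $\Omega$, so $\xi\cdot\nabla e_k(x_0)=0$ for all $k$. Eigenfunction expansions of test functions converge in $C^1$, and hence $\xi=0$.

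By compactness, one finite-dimensional subspace $\mathcal G_0\subset\mathcal G$ gives surjectivity for all $x_0$ in a neighbourhood of $\overline{\omega'}$. The parametric form of Sard's theorem shows that, for almost every $\varphi\in\mathcal G_0$, the value $0$ is regular for $\nabla(\hat v+Z_\varphi)(\cdot,t_1)$ in that neighbourhood. The critical points are then isolated, so the signal is good. It remains to take $\sigma_0$, and then $\varphi$, small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:relax}}
Take $P_0=P^*(0)$. By density and Lemma \ref{lem:stab}, we may assume that $J\in C_c^\infty(\omega'\times(0,T);\R^d)$ for a connected open set $\omega'\Subset\omega$. Put
\[
p:=-\nabla\cdot J,\qquad t_i:=iT/n,\qquad p_i:=\int_{t_{i-1}}^{t_i}p\,dt .
\]
Let $P^n=(u^n,v^n)$ start from $P_0$, evolve with zero sensitivity between the times $t_i$, and jump by $(p_i,0)$ at $t_i$ for $0<i<n$. Set $\rho_n(t):=\int_{t_i}^tp$ for $t\in[t_i,t_{i+1})$. Then $\rho_n=O(1/n)$ in $C^2(\overline\Omega)$. The function $u^n+\rho_n$ is continuous in time and solves the first equation of \eqref{flux} up to an error $O(1/n)$, as long as it is bounded. By Gr\"onwall's lemma, $P^n$ exists for large $n$ and converges to $P^*$ in $X$, uniformly on $[0,T)$. In particular $\inf u^n>0$ for large $n$. Fix such an $n$.

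We show by induction that $P^n(t_i^+)$ is a limit of nonhomogeneous states in $\cA^+(t_i)$. This is clear for $i=0$. If it holds for $i$, Lemma \ref{lem:morse} and the continuity of $S_t$ show that $P^n(t_{i+1}^-)$ is a limit of states in $\cA(t_{i+1})$ with good signals. If $i+1<n$, Lemma \ref{lem:jump} allows us to add $(p_{i+1},0)$ to these states. They remain nonhomogeneous, because a good signal is not constant. This completes the induction. Its last stage gives $P^n(T^-)\in\cA(T)$, and letting $n\to\infty$ we obtain $P^*(T)\in\cA(T)$. \qed

\subsection{Proof of Theorem \ref{thm:global}}
The two conditions on $P_0$ are necessary, by Lemma \ref{lem:back} and \eqref{mass}. Assume that they hold.

\textbf{Case (a).} Starting from $P_0$, let $u^*$ solve the scalar equation
\[
\partial_tu^*-D_u\Delta u^*+\nabla\cdot(u^*\bar f\nabla\bar v)=ru^*-\mu(u^*)^2,
\]
and let $v^*$ solve $\cH v^*=u^*$. Let $k(t)>0$ solve $k'=\mu(\min\bar u)\,k(1-k)$. Then $k\bar u$ is a subsolution if $k\le1$ and a supersolution if $k\ge1$. So $u^*$ stays between two positive multiples of $\bar u$, and in the logistic case $u^*\to\bar u$ uniformly as $t\to\infty$. In the conservative case,
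\[
\frac d{dt}\int_\Omega\frac{(u^*-\bar u)^2}{\bar u}=-2D_u\int_\Omega\bar u\,\Big|\nabla\frac{u^*}{\bar u}\Big|^2 .
\]
Since the masses agree, Poincar\'e's inequality and parabolic smoothing again give uniform convergence. In both cases $v^*\to\bar v$ in $W^{1,q}$, because $\alpha>0$.

The pair $(u^*,v^*)$ solves \eqref{flux} with $J=u^*\bar f\nabla\bar v$, which vanishes outside $\omega$. By Theorem \ref{thm:relax}, a smooth sensitivity supported in $\omega$ brings $P_0$ arbitrarily close to $\bar P$ in finite time. The state so reached is compatible with $\bar P$. Theorem \ref{thm:local} completes the transfer in one more unit of time.

\textbf{Case (b).} The trajectory $\bar P$ is nondegenerate by Corollary \ref{cor:uc}, so Proposition \ref{prop:lin} applies. Here \eqref{linsys} is just \eqref{flux}, which is linear and autonomous. The conclusion of that proposition can therefore be translated to any initial time $t_0$, with fixed $\tau$ and $C$.

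Apply it to $Y_0=S_{t_0}P_0-\bar P(t_0)$. This tends to $0$ in $X$ as $t_0\to\infty$, while $\bar u\ge\min\bar u(0)>0$. For large $t_0$, the sum $\bar P+Y$ thus has positive density. We obtain a positive solution of \eqref{flux} leading from $P_0$ to $\bar P(t_0+\tau)$, and this state is nonhomogeneous by Lemma \ref{lem:back}. Theorem \ref{thm:relax}, followed by Theorem \ref{thm:char}(a) on $[t_0+\tau,t_0+\tau+1]$, gives the result. \qed

\appendix
\section{Proof of Lemma \ref{lem:obs}}\label{app}

We use the Carleman estimate of \cite[Theorem 1]{FGGP}, with its second parameter fixed. It provides a positive function $\alpha_0\in C^2(\overline\Omega)$, depending only on $\Omega$ and $B_0$, with the following property. Put
\[
\vartheta:=\frac s{t(\tau-t)},\qquad\rho:=e^{-2\alpha_0\vartheta}.
\]
If $\tau\le1$, $s\ge C\tau$, and $y$ is a weak solution of $\partial_ty-D\Delta y=F+\nabla\cdot G$ with the no-flux condition and $F,G\in L^2$, then
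\begin{equation}\label{carleman}
\iint\rho\big(\vartheta^3y^2+\vartheta|\nabla y|^2\big)\le C\iint\rho\big(F^2+\vartheta^2|G|^2\big)+C\iint_{B_0\times(0,\tau)}\rho\,\vartheta^3y^2 .
\end{equation}
Unmarked integrals are over $\Omega\times(0,\tau)$. The cited statement concerns the backward equation with $D=1$. Reversing and rescaling time only rescales $s$, so the same weight serves for $D_1$ and $D_2$.

Take $s=R\tau$ with $R\ge1$ large. Then $\vartheta\ge4R$ and $|(1/\vartheta)'|\le1$. Apply \eqref{carleman} to $\phi$. Apply it also to $\psi/\vartheta$, for which $F=F_2/\vartheta+(1/\vartheta)'\psi$ and $G=F_3/\vartheta$. With $\mathcal E:=\phi^2+|\nabla\phi|^2+\psi^2$, the sum of the two inequalities gives
\[
\iint\rho\,\vartheta\,\mathcal E\le C\iint\rho\,\mathcal E+C\iint_{B_0\times(0,\tau)}\rho\,\vartheta^3(\phi^2+\psi^2).
\]
For fixed large $R$, the first term on the right is absorbed. The weight $\rho\vartheta^3$ is bounded, and $\rho\ge e^{-C/\tau}$ for $t\in[\frac\tau4,\frac{3\tau}4]$. Hence
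\[
\int_{\tau/4}^{3\tau/4}\|(\phi,\psi)(t)\|_{L^2(\Omega)}^2\,dt\le e^{C/\tau}\|(\phi,\psi)\|_{L^2(B_0\times(0,\tau))}^2 .
\]
Finally, test the equations with $R'\phi$ and $\psi$, where $R'$ is so large that $R'D_1\|\nabla\phi\|_{L^2}^2$ absorbs the contribution of $F_3$. This gives
\[
\frac d{dt}\big(R'\|\phi\|_{L^2}^2+\|\psi\|_{L^2}^2\big)\le C\big(R'\|\phi\|_{L^2}^2+\|\psi\|_{L^2}^2\big),
\]
which carries the estimate forward to $t=\tau$. \qed

\begin{thebibliography}{99}
\bibitem{AS} A. A. Agrachev and A. V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.
\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa and C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, \emph{NoDEA} 29 (2022).
\bibitem{Ba} M. M. Bapu, Local null controllability of a parabolic-elliptic chemotaxis system by a Neumann boundary control, arXiv:2611.02621.
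\bibitem{BM} K. Beauchard and F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations, arXiv:1712.09790.
\bibitem{CG} F. W. Chaves-Silva and S. Guerrero, A uniform controllability result for the Keller--Segel system, arXiv:1312.0444.
\bibitem{CC} J.-M. Coron and E. Cr\'epeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths, \emph{J. Eur. Math. Soc.} 6 (2004), 367--398.
\bibitem{CL} J.-M. Coron and P. Lissy, Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components, \emph{Invent. Math.} 198 (2014), 833--880.
\bibitem{DS} C. De Lellis and L. Sz\'ekelyhidi, Dissipative continuous Euler flows, \emph{Invent. Math.} 193 (2013), 377--407.
\bibitem{DL} M. Duprez and P. Lissy, Bilinear local controllability to the trajectories of the Fokker--Planck equation with a localized control, arXiv:1909.02831.
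\bibitem{EKKB} K. Elamvazhuthi, H. Kuiper, M. Kawski and S. Berman, Bilinear controllability of a class of advection-diffusion-reaction systems, arXiv:1711.01696.
\bibitem{FGGP} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, S. Guerrero and J.-P. Puel, Null controllability of the heat equation with boundary Fourier conditions: the linear case, \emph{ESAIM Control Optim. Calc. Var.} 12 (2006), 442--465.
\bibitem{Fr} A. Friedman, On the regularity of the solutions of nonlinear elliptic and parabolic systems of partial differential equations, \emph{J. Math. Mech.} 7 (1958), 43--59.
\bibitem{Ga} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.
\bibitem{GP} M. Gonz\'alez-Burgos and R. P\'erez-Garc\'ia, Controllability results for some nonlinear coupled parabolic systems by one control force, \emph{Asymptot. Anal.} 46 (2006), 123--162.
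\bibitem{GZ} B.-Z. Guo and L. Zhang, Local exact controllability of a parabolic system of chemotaxis, arXiv:1303.4581.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, American Mathematical Society, 1968.
\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.
\bibitem{LM} J.-L. Lions and B. Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, \emph{Math. Scand.} 8 (1960), 277--286.
\bibitem{MP} A. Matzavinos and M. Ptashnyk, Stochastic homogenization of the Keller--Segel chemotaxis system, arXiv:1310.3430.
\bibitem{MI} A. Morgulis and K. Ilin, Drift, stabilizing and destabilizing for a Patlak--Keller--Segel system with the short-wavelength external signal, arXiv:1908.07075.
\bibitem{SWY} Y. Simpor\'e, M. Warma and L. P. Yapu, Optimal control via chemotactic sensitivity of a logistic Keller--Segel model, arXiv:2609.18030.
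\bibitem{TY} Q. Tao and Y. Yang, Small-time global boundary controllability of chemotaxis--fluid systems under nonnegativity constraints, arXiv:2611.39578.
\bibitem{TZ} Q. Tao and M. Zhang, Exact controllability to nonnegative trajectory for a chemotaxis system, arXiv:2109.02305.
\bibitem{Wi} M. Winkler, Aggregation vs.\ global diffusive behavior in the higher-dimensional Keller--Segel model, \emph{J. Differential Equations} 248 (2010), 2889--2905.
\end{thebibliography}
\end{document}
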